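# Unseeded point registration without a sharp slope: one seed per noise cell

Claude

*Autonomous unpublished manuscript*

## Abstract

Transform-based registration aligns two unlabeled point clouds by matching their Laplace transforms. Its theory (Zhang, 2018) requires the population loss to have a sharp slope at its minimum, and is silent when the population is rotation invariant. We ask how many seeds, that is, labeled pairs, two noisy shuffled copies of the same $n$ points are worth when the slope is small or zero.

Let $\sigma$ be the noise level, $\kappa$ the slope and $D\ge3$ the dimension of the support. For regular bounded populations, we show that the answer has order $N=\min\{n,\ n\kappa^2+\sigma^{-D}\}$: the minimax error for the orthonormal transformation has order $\sigma/\sqrt N$. For Gaussian clouds in $\mathbb R^d$, with $d\ge 3$ and $\sigma\le1/\log n$, the answer is $N=\min\{n,\ \sigma^{-d}\log^{1+d/2}(e+n\sigma^d)\}$. These rates are sharp up to constants, jointly in all parameters. The main step is a finite-sample bound on the Fisher information of shuffled data, proved by rematching points along random cycles.

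## 1 Introduction

Spectral embedding turns the matching of two low-rank graphs into a point registration problem, in which two clouds differ by a permutation, an orthonormal transformation and noise. Zhang (2018) proposed to estimate the transformation first, by matching Laplace transforms. The analysis compares the sample loss with the population loss. It assumes the *Sharp Slope Condition*: the population loss has finitely many minimizers and grows linearly away from them.

This condition fails completely for the uniform law on a ball, whose population loss is identically zero. Yet the two graphs in that model share their nodes. The two clouds therefore share their sampling fluctuations, and these have an orientation even when the population has none. How much information do they carry, and when does the slope begin to matter?

Seeds are a natural unit for the answer, since $N$ labeled pairs determine the transformation to accuracy $\sigma/\sqrt N$. Divide space into cells of side $\sigma$. We show that *each occupied cell is worth about one seed, however many points it contains*, and that a slope $\kappa$ adds $n\kappa^2$ seeds. As $n$ grows, the optimal error first decreases as if all labels were known. It stalls when the spacing of the points reaches the noise level, and decreases again once the slope takes over.

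The lower bound is the difficult half. The likelihood is a permanent, and the number of cells may be comparable to $n$, so a central limit theorem at fixed noise does not locate these transitions. We instead construct a random variable that is close to the labeled score but has conditional mean zero given the unlabeled data.

## 2 Problem formulation

Fix $d\ge3$. Let $\mu$ be a rotation-invariant probability measure on $\mathbb R^d$ with finite second moment and no atom at the origin. Let $|\psi|\le1$, $\int\psi\,d\mu=0$ and $0\le\kappa\le1/2$. We generate independent pairs
$$
X_i\sim(1+\kappa\psi)\mu,\qquad Y_i=O^*X_i+\sigma\xi_i,\qquad i=1,\dots,n,
$$
where $O^*\in O(d)$ and the $\xi_i\sim N(0,I_d)$ are independent of the $X_i$. The data $\mathcal D$ are the two *unordered* sets $\{X_i\}$ and $\{Y_i\}$.

Since $\mu$ is invariant, the population Laplace loss between two rotations of the law of $X$ is proportional to $\kappa$. We therefore call $\kappa$ the slope. We call $\psi$ *asymmetric* if $\psi\circ O\ne\psi$ in $L^2(\mu)$ for every $O\neq I$.

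With $\|\cdot\|$ the Frobenius norm, the minimax error is
$$
\mathrm{err}=\inf\Big\{\varepsilon:\ \text{some estimator }\widehat O\text{ has }\sup_{O^*}\mathbb P\big(\|\widehat O-O^*\|>\varepsilon\big)\le\tfrac14\Big\}.
$$
Estimators may be randomized and may use $\mu,\psi,\kappa,\sigma$. Constants $c,C$ never depend on $n,\sigma,\kappa$.

**Definition 1 (Regular population).** For $D>0$, the measure $\mu$ is *$D$-regular* if its support is bounded and $\mu(B(x,t))\asymp t^D$ for all $x$ in the support and $0<t\le1$.

The uniform laws on the ball and the sphere have $D=d$ and $D=d-1$. The support always contains a sphere, so $D\ge d-1$.

## 3 Related work

For Gaussian clouds of fixed dimension, Wang et al. (2022) showed that almost all labels can be recovered when $\sigma\ll n^{-1/d}$, and Gong and Li (2024) gave an efficient algorithm. The closest work beyond that threshold is Even et al. (2024), who orient the clouds using fluctuations of point counts in cones. In fixed dimension, their main low-dimensional theorem guarantees an error of order $\sigma^{1/4}$ for large $n$. We obtain $\sigma^{1+d/2}$ divided by an explicit power of a logarithm, with a matching lower bound. Niu et al. (2026) study the different regime of high dimension.

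Our data form a *broken sample*. Bai and Hsing (2005) and Jiao et al. (2025) showed that, for a fixed regular joint law, the evidence of dependence in such a sample stays bounded as $n\to\infty$. Their second-moment bounds compare the model with independence. We must compare two nearby, strongly dependent models while $\sigma$ shrinks with $n$.

Our proof borrows an idea from Peres and Sly (2014), who hide the deletion of a point of a perturbed lattice by shifting labels along a random path. Suitable unpredictable paths are due to Benjamini et al. (1998), and our multiscale construction is in the spirit of Häggström and Mossel (1998). The new step is to combine long and short cycles so that they cancel the score exactly at first order.

## 4 Our method

We use two transform-based estimators. When the slope is small, we compare transforms on the imaginary axis, at frequencies of order $1/\sigma$. For a radial weight $w\ge0$, let $\widehat O$ minimize
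$$
\mathbb E_{\omega\sim N(0,\sigma^{-2}I)}\Big|\sum_iw(X_i)e^{-\mathrm i\langle\omega,OX_i\rangle}-\sum_je^{-\mathrm i\langle\omega,Y_j\rangle}\Big|^2 .
$$
Only the cross term depends on $O$, so $\widehat O$ maximizes
$$
F(O)=\sum_{i,j}w(X_i)\exp\big(-|OX_i-Y_j|^2/2\sigma^2\big).
$$
This is a weighted form of the kernel correlation of Tsin and Kanade (2004). The weight will discount each point by its expected number of neighbors,
$$
\lambda(x)=n\int\exp\big(-|x-x'|^2/6\sigma^2\big)\,\mu(dx').
$$

When the slope is large, bounded frequencies suffice, as in Zhang (2018). Write $\widehat{\mathcal L}_X(s)=n^{-1}\sum_ie^{-\langle s,X_i\rangle}$, and similarly for $Y$. Let $\widetilde O$ minimize
$$
\int_{s\in\mathbb R^d,\,|s|\le1}\Big(\widehat{\mathcal L}_X(O^Ts)-e^{-\sigma^2|s|^2/2}\widehat{\mathcal L}_Y(s)\Big)^2ds .
$$

## 5 Theory

We first give the guarantees for the two estimators. All proofs are deferred to the Appendix. Put $d_*=d(d-1)/2$.

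**Theorem 1 (High frequencies).** *Let $\rho\ge\sigma$ and $a>0$. Let $w$ be radial and vanish for $|x|>\rho$, with*
$$
0\le w\le\frac1{1+\lambda},\qquad\int|x|^2w\,d\mu\ge a\rho^2\int w\,d\mu,\qquad M:=n\int w\,d\mu\ge1 .
$$
*Suppose that $\kappa=0$, or that $w$ is constant on the support of $\mu$ and $n\kappa^2\le c_0M$ for a sufficiently small $c_0(a,d)$. Then for $t>0$ and $p>d_*$,*
$$
\mathbb P\Big(\|\widehat O-O^*\|>\frac{t\sigma}{\rho\sqrt M}\Big)\le\frac C{t^2}+C_p\Big(\frac\rho\sigma\Big)^{d_*}M^{-p/2}.
$$
*The constants depend only on $a$ and $d$, and $C_p$ also on $p$.*

**Theorem 2 (Bounded frequencies).** *If $\mu$ has bounded support, $\psi$ is asymmetric, $\kappa>0$ and $\sigma\le1$, then*
$$
\mathbb P\Big(\|\widetilde O-O^*\|>\frac{t\sigma}{\kappa\sqrt n}\Big)\le\frac C{t^2}+\frac C{n\kappa^2}.
$$

For the lower bound, fix a skew-symmetric $A$ with $\|A\|=1$ and consider $O^*=e^{\theta A}$. At $\theta=0$, the labeled score and the Fisher information of the observed data are
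$$
S=\sigma^{-2}\sum_i\langle AX_i,Y_i\rangle,\qquad\mathcal I=\mathbb E\big[(\mathbb E[S\mid\mathcal D])^2\big].
$$
For $k\ge0$, *shell $k$* is $\{k\sigma\le|x|<(k+1)\sigma\}$, and $\mu_k$ is its mass. It contains about $(k+1)^{d-1}$ cells.

**Definition 2 (Block).** Fix $C_0\ge1$. A *block* is a set $b=\{k_0,\dots,k_0+K-1\}$, with $K\le k_0+1$, whose masses $\mu_k$ are positive and within a factor $C_0$ of one another. Put $G_b=1$ if $d\ge4$, and $G_b=1+K^{-1}\log^3(k_0+2)$ if $d=3$.

**Theorem 3 (One seed per cell).** *For every $n$, every $\sigma>0$ and every partition of $\{k:\mu_k>0\}$ into blocks,*
$$
\mathcal I\le C\sum_bG_b\sum_{k\in b}(k+1)^2\min\{n\mu_k,(k+1)^{d-1}\}+Cn\kappa^2\Big(1+\sigma^{-2}\!\int|x|^2d\mu\Big),
$$
*where $C$ depends only on $d$ and $C_0$. Moreover, $\mathrm{err}\ge c\min\{1,\mathcal I^{-1/2}\}$.*

One labeled pair in shell $k\ge1$ carries information of order $(k+1)^2$, which explains the name. Every shell of positive mass is a block. For $d\ge4$, the theorem therefore needs no regularity of $\mu$.

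Together, these results determine the minimax error.

**Theorem 4 (Minimax rates).** *Let $n$ exceed a sufficiently large constant.*

*(a) Let $\mu$ be uniform on the unit ball, with $D=d\ge3$, or let $d\ge4$ and $\mu$ be $D$-regular. Let $\psi$ be asymmetric. Uniformly in $0<\sigma\le1$ and $0\le\kappa\le1/2$,*
$$
\mathrm{err}\asymp\frac{\sigma}{\sqrt{\min\{n,\ n\kappa^2+\sigma^{-D}\}}}.
$$

*(b) Let $\mu=N(0,I_d)$, $d\ge3$ and $\kappa=0$. Uniformly in $0<\sigma\le1/\log n$,*
$$
\mathrm{err}\asymp\frac{\sigma}{\sqrt{\min\{n,\ \sigma^{-d}\log^{1+d/2}(e+n\sigma^d)\}}}.
$$

## 6 Examples

For a nearly uniform cloud in the unit ball of $\mathbb R^3$, Theorem 4(a) gives three regimes.

| Sample size | Equivalent seeds | Minimax error |
|---|---|---|
| $n\le\sigma^{-3}$ | $n$ | $\sigma/\sqrt n$ |
| $\sigma^{-3}\le n\le\kappa^{-2}\sigma^{-3}$ | $\sigma^{-3}$ | $\sigma^{5/2}$ |
| $n\ge\kappa^{-2}\sigma^{-3}$ | $n\kappa^2$ | $\sigma/(\kappa\sqrt n)$ |

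The slope affects the rate only in the last row.

For a Gaussian cloud with $\sigma=n^{-\beta}$ and $0<\beta<1/d$, the minimax error has order $n^{-\beta(1+d/2)}(\log n)^{-(d+2)/4}$. The logarithm arises because the occupied cells extend to a radius of order $\sqrt{\log n}$.

## 7 Discussions

Both estimators avoid optimization over permutations, so that principle remains optimal when the Sharp Slope Condition fails. The frequency range, however, is now set by the noise level.

Three cases remain open here. For the sphere in $\mathbb R^3$, our bounds differ by a factor of at most order $\log^{3/2}(2/\sigma)$. We do not treat planar clouds. For Gaussian clouds with $\sigma>1/\log n$, we do not claim matching bounds.

Our theorems concern registration under independent Gaussian noise. Errors in spectral embeddings of graphs are dependent and anisotropic, and a transfer to that setting would need a separate argument.

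## Appendix

### A. Proof of Theorem 1

Rotate and rescale so that $O^*=I$ and $\rho=1$. Put
$$
f_O(x,y)=w(x)e^{-|Ox-y|^2/2\sigma^2},\qquad\bar f_O(x,y)=w(x)e^{-|Ox-y|^2/4\sigma^2}.
$$
Let $\partial^j$ denote $j$ derivatives along flows $O\mapsto e^{tB}O$, with $B$ skew-symmetric and $\|B\|=1$. Then $\sigma^j|\partial^jf_O|\le C\bar f_O$ for $j\le3$. With $\mu'=\mu*N(0,\sigma^2I)$,
$$
n\!\int\!\bar f_O\,d\mu'(y)\le w\lambda\le1,\qquad n\!\int\!\bar f_O\,d\mu(x)\le C,\qquad n^2\!\iint\!\bar f_O^{\,2}\,d\mu\,d\mu'\le M.\tag{1}
$$
The first bound is a Gaussian convolution, and it implies the third. For the second, $\lambda\ge cn\mu(V)$ on each cube $V$ of side $\sigma$, so $n\int_Vw\,d\mu\le C$. Now sum over cubes.

**The signal.** The terms of $F$ with $i=j$ have total mean
$$
m(O)=2^{-d/2}n\,\mathbb E\big[w(X)e^{-|(O-I)X|^2/4\sigma^2}\big].
$$
Using $1+\kappa\psi\ge1/2$ and averaging over directions gives
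$$
m(I)-m(O)\ge cM\min\{1,\|O-I\|^2/\sigma^2\}.\tag{2}
$$
For $|x|\le1$, the function $u(t)=|(e^{tB}-I)x|^2/4\sigma^2$ satisfies $u''\ge(1-t)|Bx|^2/2\sigma^2$ and $|u'|\le t|Bx|^2/2\sigma^2$. Since $(e^{-u})''=(u'^2-u'')e^{-u}$,
$$
\frac{d^2}{dt^2}m(e^{tB})\le-cM/\sigma^2\qquad(0\le t\le\sigma/2).\tag{3}
$$

**The remaining terms.** The law of $Y$ is $(1+\kappa\psi')\mu'$ with $|\psi'|\le1$. Integrating $f_O$ against either $\mu$ or $\mu'$ removes its dependence on $O$. Up to a constant, the terms with $i\ne j$ therefore have mean
$$
b(O)=2^{-d/2}n(n-1)\kappa^2\iint w(x)e^{-|Ox-x'|^2/4\sigma^2}\psi(x)\psi(x')\,d\mu\,d\mu .
$$
By (1), $\sigma^j|\partial^jb|\le Cn\kappa^2\le Cc_0M$. Our assumptions give $b(O)=b(O^T)$, so $\nabla b(I)=0$.

Up to terms independent of $O$, the Hoeffding decomposition gives $F=m+b+Z$, where $Z$ consists of the centered diagonal sum, two linear sums and a degenerate $U$-statistic. We claim that
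$$
\|\sigma^j\partial^jZ(O)\|_{L^p}\le C_p\sqrt M\qquad(j\le3).\tag{4}
$$
For the diagonal sum this is Rosenthal's inequality, because $w\le1$ and $n\mathbb Ew\le2M$. By (1), the $O$-dependent part of each linear sum has $n$ independent centered terms bounded by $C\kappa$. Its norm is at most $C_p\kappa\sqrt n\le C_p\sqrt M$.

For the degenerate part $U$ of a sum $\sum_{i\ne j}f(Z_i,Z_j)$ over i.i.d. variables, and $p\ge2$, we use
$$
\mathbb E|U|^p\le C_p\Big\{(n^2\mathbb Ef^2)^{p/2}+n\mathbb E_1(n\mathbb E_2f^2)^{p/2}+n\mathbb E_2(n\mathbb E_1f^2)^{p/2}+n^2\mathbb E|f|^p\Big\},
$$
where $\mathbb E_i$ integrates the $i$th argument. This is the Rosenthal inequality of Giné et al. (2000), combined with decoupling (de la Peña and Giné, 1999). For $f=\sigma^j\partial^jf_O$, (1) bounds the first term by $C_pM^{p/2}$ and the others by $C_pM$. This proves (4).

**Localization.** Morrey's inequality on balls of radius $c\sigma$ in $O(d)$ gives
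$$
\sup|z|^p\le C_p\sigma^{-d_*}\int(|z|^p+\sigma^p|\nabla z|^p)\,dO .
$$
Apply it to $z=\sigma^j\partial^jZ$ for $j\le2$. Outside an event of probability $C_p\sigma^{-d_*}M^{-p/2}$, all these functions are uniformly smaller than a prescribed small multiple of $M$.

For small $c_0$, (2) then forces $\widehat O=e^{tB}$ with $t\le\sigma/2$. By (3),
$$
0\le F(\widehat O)-F(I)\le t|\nabla Z(I)|-cMt^2/\sigma^2 .
$$
Hence $\|\widehat O-I\|\le C\sigma^2|\nabla Z(I)|/M$. Chebyshev's inequality and (4) with $p=2$ finish the proof. ∎

### B. Proof of Theorem 2

Work in $L^2$ of the unit ball, with $(Ou)(s)=u(O^Ts)$. At $O^*$, the residual in the loss is an average of $n$ independent centered functions, each with second moment at most $C\sigma^2$. By minimality,
$$
\mathbb E\|\widetilde O\widehat{\mathcal L}_X-O^*\widehat{\mathcal L}_X\|_2^2\le C\sigma^2/n .
$$
Write $\widehat{\mathcal L}_X=u_0+\kappa u+e$, where $u_0$ and $u$ are the transforms of $\mu$ and $\psi\mu$. Then $u_0$ is invariant, and $\mathbb E\|e\|_{H^1}^2\le C/n$ in the Sobolev norm.

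The smooth map $O\mapsto Ou$ is injective, by asymmetry and uniqueness of Laplace transforms. Its differential is injective too, since otherwise a one-parameter subgroup would fix $u$. Compactness gives $\|Ou-O^*u\|_2\ge c\|O-O^*\|$. Therefore
$$
\|O\widehat{\mathcal L}_X-O^*\widehat{\mathcal L}_X\|_2\ge(c\kappa-C\|e\|_{H^1})\|O-O^*\| .
$$
Two applications of Markov's inequality finish the proof. ∎

### C. Proof of Theorem 3

Rotating the $Y_i$ shows that the information is the same at every $\theta$. Hence $|\frac d{d\theta}\mathbb E_\theta f(\mathcal D)|\le\sqrt{\mathcal I}$ whenever $|f|\le1$, and the laws at $0$ and $\theta$ are within total variation $\theta\sqrt{\mathcal I}/2$. The two-point argument with $\theta=\frac12\min\{1,\mathcal I^{-1/2}\}$ gives the bound on $\mathrm{err}$. It remains to bound $\mathcal I$.

#### C.1 Reduction to one block

Rescale so that $\sigma=1$. Reveal, for each $Y_i$, the block containing its partner. This can only increase the information. Given the block sizes $n_b$, the blocks are independent and their scores are centered. Thus $\mathcal I\le\sum_b\mathbb E\,\mathcal I_b(n_b)$, where $\mathcal I_b(n)$ is the information in $n$ shuffled pairs from block $b$.

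Fix a block and put $L=k_0+1$, $v=L^{1-d}$ and $G=G_b$. Note that $L\le k+1\le2L$ on the block. By Jensen's inequality, it suffices to prove
$$
\mathcal I_b(n)\le CL^2\big\{G\min(n,K/v)+n\kappa^2\big\}.\tag{5}
$$
The labeled information is at most $CnL^2$, so we may assume
$$
n\ge C_1GK/v\tag{6}
$$
for a large constant $C_1$.

Let $\mu^{(k)}$ be $\mu$ conditioned on shell $k$, and let $p_k\asymp1/K$ be the relative $\mu$-mass of that shell in the block. With $\varphi$ the standard Gaussian density, one pair has law
$$
Q(dx,dy)=\chi(x)\sum_kp_k\,\mu^{(k)}(dx)\,\varphi(y-x)\,dy,\qquad\tfrac13\le\chi\le3,\quad|\chi-1|\le4\kappa .
$$
For a signed measure $h\ll Q$, define
$$
T(h)=\frac1n\sum_i\frac{dh}{dQ}(X_i,Y_i),\qquad\|h\|_*=\big\|\mathbb E[T(h)\mid\mathcal D]\big\|_{L^2}.
$$
Put $h_k=\langle Ax,y\rangle\varphi(y-x)\mu^{(k)}(dx)\,dy$. Then
$$
S=nT\Big(\sum_kp_kh_k\Big)+\sum_i\big(1-1/\chi(X_i)\big)\langle AX_i,Y_i\rangle .
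$$
The last sum has independent centered terms and variance at most $Cn\kappa^2L^2$. So (5) follows from
$$
\Big\|\sum_kp_kh_k\Big\|_*\le CL\sqrt G\,\delta,\qquad\text{where }\delta=\frac{\sqrt{K/v}}n.\tag{7}
$$
Short cycles will reduce each $h_k$ to a standard measure. Long cycles will then cancel the resulting mixture.

#### C.2 Null measures

Let $\nu\ll Q^{\otimes m}$ be a finite signed measure on $m$ pairs, with $2\le m\le n$. Let $\nu_l$ be the sum of its marginals over all ordered $l$-tuples of distinct pairs. Define the seminorm
$$
\operatorname{cost}(\nu)^2=\sum_{l\ge2}\frac1{l!}\Big(\frac en\Big)^l\Big\|\frac{d\nu_l}{dQ^{\otimes l}}\Big\|^2_{L^2(Q^{\otimes l})}.
$$
Call $\nu$ *null* if it annihilates every bounded function that is symmetric in the $x$'s and, separately, in the $y$'s. The difference between two pairings of the same random points is null. We also allow finite sums of finite-cost measures of different lengths, adding their $\nu_l$.

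**Lemma 1.** *If $\nu$ is a sum of null measures, then $\|\nu_1\|_*\le\operatorname{cost}(\nu)$.*

*Proof.* For each summand, average $d\nu/dQ^{\otimes m}$ over all ordered $m$-tuples of distinct sample pairs. Let $U$ be the sum of these averages. Conditioning on the other $n-m$ pairs shows that $\mathbb E[Uf(\mathcal D)]=0$ for bounded $f$. Thus $\mathbb E[U\mid\mathcal D]=0$.

Write $(n)_l=n!/(n-l)!$. The Hoeffding component of $U$ of order $l$ is $(n)_l^{-1}$ times the sum, over $l$-subsets of the sample, of the completely centered version of $d\nu_l/dQ^{\otimes l}$. The component of order zero vanishes, and that of order one is $T(\nu_1)$. The components are orthogonal, and the $l$th has squared norm at most $\|d\nu_l/dQ^{\otimes l}\|^2/(l!\,(n)_l)$. Since $(n)_l\ge(n/e)^l$, we get $\|U-T(\nu_1)\|_{L^2}\le\operatorname{cost}(\nu)$. ∎

Write $h\approx_kh'$ *at price $B$* if $h-h'=\nu_1$ for a sum $\nu$ of null measures with all $x$-coordinates in shell $k$ and $\operatorname{cost}(\nu)\le B\sqrt K\delta$. Prices add under sums and integrals, by Minkowski's inequality. Measures from different shells have disjoint supports, so their *squared* costs add. Lemma 1 gives
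$$
f_k\approx_kf_k'\text{ at price }B/K\text{ for every }k\quad\Longrightarrow\quad\Big\|\sum_k(f_k-f_k')\Big\|_*\le B\delta.\tag{8}
$$

**Lemma 2.** *Let $m\le22$. Suppose $\nu$ has density bounded in absolute value by $Bv^{1-m}$ with respect to $(\mu^{(k)}\otimes\mathrm{Leb})^{\otimes m}$. Suppose it is supported on configurations of diameter at most $R$, where $R\ge1$, with $\sum_i|x_i-y_i|^2\le V$. Then $\operatorname{cost}(\nu)\le CBR^Ce^{V/4}\sqrt K\delta$.*

*Proof.* A ball of radius $R$ has $\mu^{(k)}$-mass at most $CR^{d-1}v$. So $\nu_l$ has density at most $CBR^Cv^{1-l}$, on a set of measure at most $CR^Cv^{l-1}$. On its support, $Q^{\otimes l}$ has density at least $cK^{-l}e^{-V/2}$. Consequently
$$
\operatorname{cost}(\nu)^2\le CB^2R^Ce^{V/2}\,v\sum_{l=2}^m\Big(\frac K{nv}\Big)^l .
$$
By (6), the term $l=2$ dominates, and $v(K/nv)^2=K\delta^2$. ∎

#### C.3 Short cycles

For a unit vector $a$, let $\alpha_{a,k}$ be $\mu^{(k)}$ conditioned on making an angle at most $1/L$ with $a$. Its density is at most $C/v$, and it is supported within distance $3$ of $ka$. Let $\beta_{a,k}$ be uniform on the unit ball about $ka$.

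Let $g$ be Haar distributed on $O(d)$. Put $W(g)=\langle Age_1,ge_2\rangle$ and $\gamma(t)=g(e_1\cos t+e_2\sin t)$, and define
$$
H_r^{kk'}=\mathbb E\big[W(g)\,\alpha_{\gamma(0),k}\otimes\beta_{\gamma(r),k'}\big],\qquad H^k=H^{kk}_{1/L}.
$$
We use three symmetry facts.

- **(S1)** Replacing $\gamma(0),\gamma(r)$ by $\gamma(t),\gamma(t+r)$ leaves $H_r^{kk'}$ unchanged.
- **(S2)** For any unit vector $a$, $\mathbb E[W(g)\mid ga]=0$. In particular, $H_0^{kk'}=0$.
- **(S3)** For unit vectors $a,b$ at angle $r\in(0,\pi)$,
$$
\mathbb E\big[W(g)\,\alpha_{ga,k}\otimes\beta_{gb,k'}\big]=\frac{a_1b_2-a_2b_1}{\sin r}\,H_r^{kk'}.
$$

For (S1), $W$ is unchanged when $g$ is multiplied on the right by a rotation of the first two coordinates. For (S2), the conjugates of $g^TAg$ by the stabilizer of $a$ average to zero. For (S3), put $\tau=(b-a\cos r)/\sin r$. Averaging over the stabilizer of both $a$ and $b$ replaces $g^TAg$ by $\langle Aga,g\tau\rangle(\tau a^T-a\tau^T)$, and $(ga,g\tau)$ has the law of $(ge_1,ge_2)$.

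**Lemma 3.** *For $0\le r\le\pi$ and $|k-k'|\le C$, we have $H_r^{kk'}\approx_kLrH^k$ at price $Ce^{(kr)^2/2}$.*

*Proof.* Given $g$, draw independently
$$
x_1\sim\alpha_{\gamma(0),k},\quad x_2\sim\alpha_{\gamma(s),k},\quad y_1\sim\beta_{\gamma(s),k},\quad y_2\sim\beta_{\gamma(s+t),k'} .
$$
Subtract the laws of the two pairings and average with weight $W(g)$. By (S1) and (S2), this null measure gives
$$
H_s^{kk}+H_t^{kk'}\approx_kH_{s+t}^{kk'}.\tag{9}
$$
Each pairing has density at most $Cv^{-2}\cdot v$, since $\gamma(0)$ must lie within angle $1/L$ of $x_1$. If one of $s,t$ is at most $1/L$ and the other is at most $r$, Lemma 2 bounds the price by $C(1+kr)^Ce^{(kr+C)^2/4}$.

Taking $s=r$ and $t=0$ reduces the claim to $k'=k$. Drop the superscripts, and put $\ell=1/L$ and $\Delta(s,t)=H_s+H_t-H_{s+t}$. Then
$$
\ell H_r-rH_\ell=\int_0^\ell\Delta(s,r)\,ds-\int_0^r\Delta(s,\ell)\,ds .
$$
Divide by $\ell$, apply (9), and use $Lr\le kr+\pi$. ∎

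**Lemma 4.** *We have $h_k\approx_kLc_kH^k$ at price $CL$, where $0<c_k\le C$, and $c_k\ge c$ for $k\ge1$.*

*Proof.* Let $x\sim\mu^{(k)}$ and $y=x+\xi$, and let $r$ be the angle between them. We may write $x=|x|\gamma(0)$ and $y=|y|\gamma(r)$, with $g$ independent of $(|x|,|y|,r)$. Then
$$
\langle Ax,y\rangle=|x||y|\sin r\;W(g),\qquad|x|r\le\pi|\xi|,\qquad|y|\sin r\le|\xi|.\tag{10}
$$
For $j=0,\dots,20$, draw independently $x_j'\sim\alpha_{\gamma(jr/20),k}$ and $y_j'\sim\beta_{\gamma(jr/20),k}$. Consider the two pairings
$$
(x,y),\ (x_j',y_j')_{0\le j\le20}\qquad\text{and}\qquad(x,y_0'),\ (x_j',y_{j+1}')_{0\le j<20},\ (x_{20}',y).
$$
Subtract their laws, with weight $\langle Ax,y\rangle$. By (S2), every pair whose two points are attached to the same direction contributes zero to $\nu_1$. Thus
$$
h_k\approx_k20\,\mathbb E\big[|x||y|\sin r\;H^{kk}_{r/20}\big].\tag{11}
$$

To bound the price, restrict to $u\le|\xi|<u+1$ for an integer $u\ge0$. Lemma 2 applies to both pairings with
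$$
B=CL(u+1)e^{-u^2/2},\qquad R=C(u+1),\qquad V=\tfrac32u^2+C(u+1).
$$
For the value of $V$, the second pairing has one bounded edge, twenty edges of length at most $\pi|\xi|/20+4$, and one of length at most $|\xi|+4$. Also $1+\pi^2/20<3/2$. The price of (11) is therefore at most
$$
CL\sum_{u\ge0}(u+1)^Ce^{-u^2/8+Cu}\le CL .
$$

Now apply Lemma 3 inside (11). By (10), $kr/20\le|\xi|/6$, so the additional price is at most $CL\,\mathbb E[|\xi|e^{|\xi|^2/72}]\le CL$. The result is $Lc_kH^k$, with
$$
c_k=\mathbb E\big[|x||y|\,r\sin r\big]\le\pi d .
$$
For $k\ge1$, restrict to the event that $|\xi|\le1$ and its component orthogonal to $x$ has length at least $1/2$. This gives $c_k\ge c$. ∎

Let $\omega_k$ be the probability weights proportional to $p_kc_k$. Then $\omega_k\asymp1/K$, since a block containing shell $0$ has $K=1$. By Lemma 4 and (8), the bound (7) reduces to
$$
\Big\|\sum_k\omega_kH^k\Big\|_*\le C\sqrt G\,\delta.\tag{12}
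$$

#### C.4 Long cycles

Choose $m=2^J\in[64L,128L)$. By (6), $m\le n$. Let $\Lambda(t)=(1-|t|)_+$, and define the $m$-periodic process
$$
\eta_j=\sum_{i=0}^{J-2}t_i\sum_{l\in\mathbb Z}\epsilon_{i,l}\,\Lambda(j/2^i-l),\qquad t_i=\frac{2^i}{(i+1)^2}.
$$
The $\epsilon_{i,l}$ are uniform on $[-1,1]$, periodic in $l$ with period $m/2^i$, and otherwise independent. Then $|\eta_j|\le m/2$ and $|\eta_{j+1}-\eta_j|\le4$.

Take independent copies $\eta^{(1)},\dots,\eta^{(d-1)}$. The first $d-2$ define a perturbed equator:
$$
z_j=\frac{(\eta^{(1)}_j,\dots,\eta_j^{(d-2)})}{m\sqrt d},\qquad a_j=\Big(\sqrt{1-|z_j|^2}\cos\tfrac{2\pi j}m,\ \sqrt{1-|z_j|^2}\sin\tfrac{2\pi j}m,\ z_j\Big).
$$
The last copy chooses the shells. Let $q$ be the quantile function of $(\omega_k)$, let $U$ be an independent uniform variable on $[0,2]$, and put
$$
k_j=q\big(\operatorname{dist}(U+\eta_j^{(d-1)}/K,\ 2\mathbb Z)\big).
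$$
Each $k_j$ has law $\omega$, and the shell sequence is independent of $(a_j)$. Also $|z_j|\le1/2$, $|a_{j+1}-a_j|\le C/L$ and $|k_{j+1}-k_j|\le C$. Our random cycle is $(ga_j,k_j)_{j\in\mathbb Z/m}$, with an independent Haar matrix $g$.

**Lemma 5.** *Take two independent cycles. Let $N$ count the pairs of vertices, one from each, that lie in the same shell and at angle at most $2/L$. Then for $l\ge1$,*
$$
\mathbb EN^l\le l!\,C^lG^{l-1}L^2v/K .
$$

*Proof.* Haar invariance and $\omega_k\le C/K$ give $\mathbb EN\le CL^2v/K$.

Condition on $g$ and on the second cycle. Rotate that cycle by $g^T$ and call its vertices obstacles. Along a cycle, longitudes are equally spaced and $|z_j|\le1/2$. Hence a cap of radius $t/L$, with $t\ge1$, contains at most $Ct$ obstacles. In particular, the number $N_j$ of obstacles hit by $(a_j,k_j)$ is bounded.

Let $\mathcal F_j$ be generated by the conditioning variables, $U$ and the processes at times $0,\dots,j$. Suppose $0\le j_0<j\le m/2$ and $2^{i+1}\le j-j_0<2^{i+2}$. Some hat function of level $i$ is at least $1/2$ at $j$, and its periodic extension vanishes on $[0,j_0]$. Its $d-1$ coefficients are independent of $\mathcal F_{j_0}$. Given all other variables, they make the $\eta_j^{(\cdot)}$ independent and uniform on intervals of length at least $t_i$. The conditional probability of hitting a specified obstacle is therefore at most
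$$
Ct_i^{2-d}\big(t_i^{-1}+K^{-1}\big).
$$

In this range of $j$, only $C2^i$ obstacles are within reach of $a_{j_0}$. Each can be hit at only $C$ values of $j$, because the longitude of $a_j$ is deterministic. Thus
$$
\sum_{j=j_0}^{m/2}\mathbb E[N_j\mid\mathcal F_{j_0}]\le C+C\sum_{i=0}^{J-2}2^it_i^{2-d}\big(t_i^{-1}+K^{-1}\big)\le CG .
$$
Indeed, the sum is bounded for $d\ge4$, and is at most $C(1+J^3/K)$ for $d=3$.

Expand the $l$th power, order the indices and condition successively, as in Khas'minskii's lemma. This gives
$$
\mathbb E\Big(\sum_{j=0}^{m/2}N_j\Big)^l\le l!\,(CG)^{l-1}\,\mathbb EN .
$$
The same argument applies to the other half of the cycle. ∎

Define the null measure
$$
\nu=\mathbb E\Big[W(g)\Big\{\bigotimes_j\big(\alpha_{ga_j,k_j}\otimes\beta_{ga_{j+1},k_{j+1}}\big)-\bigotimes_j\big(\alpha_{ga_j,k_j}\otimes\beta_{ga_j,k_j}\big)\Big\}\Big].
$$
All its pairs have bounded length. The densities of two factors have inner product at most $CK/v$ in $L^2(Q)$. This inner product vanishes unless their $\alpha$-vertices lie in the same shell at angle at most $2/L$. Expanding squares with two independent cycles gives
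$$
\|d\nu_l/dQ^{\otimes l}\|^2\le(CK/v)^l\,\mathbb EN^l .
$$
By Lemma 5 and (6),
$$
\operatorname{cost}(\nu)^2\le\frac{L^2v}{KG}\sum_{l\ge2}\Big(\frac{CGK}{nv}\Big)^l\le CL^2G\delta^2.\tag{13}
$$

Let $r_j$ be the angle between $a_j$ and $a_{j+1}$. By (S2) and (S3),
$$
\nu_1=\mathbb E\sum_js_jH_{r_j}^{k_jk_{j+1}},\qquad0<s_j\le1,\quad s_j\sin r_j\ge\tfrac34\sin\tfrac{2\pi}m ,
$$
where $s_j$ depends only on $a_j$ and $a_{j+1}$. Use Lemma 3 to replace $H_{r_j}^{k_jk_{j+1}}$ by $Lr_jH^{k_j}$. The total price in shell $k$ is at most $Cm\omega_k\le CL/K$. By (8) and the independence of shells and directions,
$$
\Big\|\nu_1-L\,\mathbb E\Big[\sum_js_jr_j\Big]\sum_k\omega_kH^k\Big\|_*\le CL\delta .
$$
Finally, $\sum_js_jr_j\ge c$, and Lemma 1 with (13) gives $\|\nu_1\|_*\le CL\sqrt G\delta$. This proves (12), and hence Theorem 3. ∎

### D. Proof of Theorem 4

In both parts, the labeled score gives $\mathcal I\le Cn/\sigma^2$.

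**Lower bound in (a).** For $d\ge4$, use single shells as blocks. A shell of positive mass contains a sphere of the support, and hence $c(k+1)^{d-1}$ support points at mutual distance at least $\sigma$. Treating even and odd $k$ separately, regularity gives $\sum_{\mu_k>0}(k+1)^{d-1}\le C\sigma^{-D}$. Since $k+1\le C/\sigma$, Theorem 3 yields
$$
\mathcal I\le C\sigma^{-2}(\sigma^{-D}+n\kappa^2).
$$
For the ball in $\mathbb R^3$, group the full shells dyadically, and let the last partial shell be its own block. Each block contributes at most $C(k_0+1)^5$, so the same bound holds.

**Lower bound in (b).** Put $\rho^2=\log(e+n\sigma^d)$, so that $\sigma\rho^2\le C$. Starting from $k_0=0$, take successive blocks of lengths
$$
K=\max\big\{1,\ \min\big(k_0,\lfloor\sigma^{-2}/(k_0+1)\rfloor\big)\big\}.
$$
Their shell masses are comparable, and $G_b\le C(1+\sigma^2k_0^{4/3})$. Also $\mu_k\le C\sigma^d(k+1)^{d-1}e^{-(k\sigma)^2/2}$. Hence
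$$
\mathcal I\le C\sum_k\big(1+\sigma^2k^{4/3}\big)(k+1)^{d+1}\min\{1,\ n\sigma^de^{-(k\sigma)^2/2}\}.
$$
For $k\sigma\le2\rho$, the first factor is bounded. For $k\sigma>2\rho$, the minimum is at most $e^{-(k\sigma)^2/4}$. Thus $\mathcal I\le C(\rho/\sigma)^{d+2}$, as required.

**Upper bounds for $\sigma\ge n^{-3}$.** In (a), regularity gives $\lambda\le Cn\sigma^D$. Take $w=c/(1+n\sigma^D)$ on the support, so that $M\asymp\min\{n,\sigma^{-D}\}$.

Suppose $\sigma$ is below a small constant. Then $M\ge c\sigma^{-1/3}$ is large, and the second failure term in Theorem 1 is small for a large fixed $p$. Use Theorem 1 if $n\kappa^2\le c_0M$, and Theorem 2 otherwise. With probability at least $7/8$, the error is at most $C\sigma/\sqrt{\max\{M,n\kappa^2\}}$, which is the claimed rate. For larger $\sigma$, either $n\kappa^2$ is large and Theorem 2 applies, or the claimed rate is of constant order and holds trivially.

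In (b), Gaussian convolution and $\sigma\rho\le C$ give $\lambda(x)\le Cn\sigma^de^{-|x|^2/2}$ for $|x|\le\rho$. Take
$$
w(x)=\frac{c\,\mathbf 1\{|x|\le\rho\}}{1+n\sigma^de^{-|x|^2/2}}.
$$
If $n\sigma^d\ge1$, then $nw\,d\mu\asymp\sigma^{-d}dx$ on this ball, so $M\asymp(\rho/\sigma)^d$. Otherwise $\rho\asymp1$ and $M\asymp n$. In both cases, $a$ is bounded below and $M\ge c(\rho/\sigma)^{1/3}$. Theorem 1 gives the claimed rate with probability at least $7/8$.

**Upper bounds for $\sigma<n^{-3}$.** Add independent noise to raise the noise level to $n^{-3}$, and apply the preceding case. With probability tending to one, the $X_i$ are $n^{-2}$-separated and all $|X_i|,|\xi_i|$ are at most $C\sqrt{\log n}$. Whenever the preliminary estimate also succeeds, nearest-neighbor matching recovers every label. Least squares on the original labeled pairs, followed by projection onto $O(d)$, then has error $O_p(\sigma/\sqrt n)$. ∎

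## References

- Z. Bai and T. Hsing (2005). The broken sample problem. *Probability Theory and Related Fields*, 131.
- I. Benjamini, R. Pemantle and Y. Peres (1998). Unpredictable paths and percolation. *Annals of Probability*, 26.
- V. de la Peña and E. Giné (1999). *Decoupling: From Dependence to Independence*. Springer.
- M. Even, L. Ganassali, J. Maier and L. Massoulié (2024). Aligning embeddings and geometric random graphs: informational results and computational approaches for the Procrustes-Wasserstein problem. arXiv:2405.14532.
- E. Giné, R. Latała and J. Zinn (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*.
- S. Gong and Z. Li (2024). The Umeyama algorithm for matching correlated Gaussian geometric models in the low-dimensional regime. arXiv preprint.
- O. Häggström and E. Mossel (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Annals of Probability*, 26.
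- S. Jiao, Y. Wu and J. Xu (2025). The broken sample problem revisited: proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.
- X. Niu, T. Schramm and J. Xu (2026). High-dimensional Procrustes matching via tree counts. arXiv:2607.08538.
- Y. Peres and A. Sly (2014). Rigidity and tolerance for perturbed lattices. arXiv:1409.4490.
- Y. Tsin and T. Kanade (2004). A correlation-based approach to robust point set registration. In *European Conference on Computer Vision*.
- H. Wang, Y. Wu, J. Xu and I. Yolou (2022). Random graph matching in geometric models: the case of complete graphs. In *Conference on Learning Theory*.
- Y. Zhang (2018). Unseeded low-rank graph matching by transform-based unsupervised point registration. arXiv:1807.04680.
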